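# Jamming Bandits against Unknown Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many packets does a jammer need to learn the best attack on a link whose code it does not know? We determine the logarithm of this number up to constant factors. The victim may use any code with minimum-distance decoding. The jammer observes only ACK/NACK bits, and it competes with the best zero-mean memoryless signal that obeys a fixed sub-Gaussian tail bound. For block length $N$ and average regret $\delta$, the number of packets is
$$\exp\Theta\big(\log^3\min\{N,1/\delta\}+\log(1/\delta)\big).$$
The upper bound holds even if the victim changes its code adversarially at every packet. The lower bound holds even if the code never changes. Thus the learning time stays bounded as the block length grows, but it is not polynomial in $N$ and $1/\delta$. The proofs rest on a one-sided continuity property shared by the error rates of all codes, and on a construction of codes that are vulnerable to one prescribed signal.

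## I. Introduction

A jammer that knows its victim can compute its best signal by optimization [2], [3]. Amuru, Tekin, van der Schaar and Buehrer [1] asked whether that signal can instead be learned from the victim's acknowledgments, and how quickly. Their Jamming Bandits (JB) algorithm searches over a signaling scheme, a power level and a duty cycle. Over $n$ packets its regret is $\tilde O(n^{3/4})$ against static and i.i.d. victims. They left adversarial victims open. Later work improved the convergence empirically with linear bandits [4] and studied coded 5G links by simulation [5].

Coding raises two difficulties that these works do not resolve. First, pulsed signals were shown to be optimal for the symbol error rate. Against a code, the jammer may have to search over all distributions. Second, the analysis in [1] relies on Hölder continuity of the error rate. The packet error rate (PER) of a long code is nearly a step function, so no Hölder constant serves all block lengths.

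We overcome both difficulties and prove a matching lower bound. Table I summarizes the results.

**Table I. Guarantees for learning jammers**

| | JB [1] | Linear JB [4], [5] | This paper |
|---|---|---|---|
| Signals | pulsed | pulsed | all zero-mean laws with a given tail bound |
| Victim | static or i.i.d. | simulated links | any codes, chosen adversarially |
| Regret for fixed $N$ | $\tilde O(n^{3/4})$ | no bound | $n^{1/2+o(1)}$ |
| Regret uniform in $N$ | no bound | no bound | $n\,e^{-\Theta(\log^{1/3}n)}$, tight |

Several of our tools come from earlier work.

- Discretizing a reward that is continuous in only one direction is familiar from pricing [6], contract design [7] and one-sided Lipschitz bandits [8].
- Polylogarithmic entropy bounds for Gaussian mixtures appear in [9], [10]. Hermite perturbations are used for lower bounds in [11].
- Truncating an expansion to obtain a linear bandit follows [12].
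- Lapidoth [13] showed that the decoding threshold of a Gaussian code under minimum-distance decoding depends only on the noise power. We use a quantitative form of this fact, and change-of-measure arguments from mismatched decoding [14].

The new ingredients are the continuity property in Theorem 2 and the codes behind Theorem 6.

Section II describes the link. Section III states the main theorem and gives the algorithms, and Section IV gives the lower bound. Section V concludes.

## II. System Model

At each time $t=1,\dots,n$, the victim selects a block length $N_t\le N$ and a finite set of codewords in $\mathbb C^{N_t}$. It sends a uniformly chosen codeword $x$, and its receiver observes
$$Y=x+H_tS+Z,\qquad Z\sim\mathcal{CN}(0,I).$$
The jamming vector $S$ has i.i.d. entries, whose law $\mu_t$ is chosen by the jammer. The unknown matrix $H_t$ accounts for gain, phase offset and intersymbol interference. We normalize the jammer's power so that $H_t$ has operator norm at most one.

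The receiver outputs the nearest codeword and sends a NACK if that word is wrong. The jammer observes this bit and nothing else. We write $\mathrm{PER}_t(\mu)$ for the NACK probability under the law $\mu$.

A *static* victim keeps its code and channel fixed. An *adversarial* victim may choose both using all actions and feedback before time $t$. We allow $N=\infty$, meaning that no bound is placed on the block length.

We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and use the real inner product. Let $\varphi_v$ be the density of $\mathcal{CN}(0,v)$, and put $p_\mu=\mu*\varphi_1$. Positive constants $c,C$ depend only on the parameter $b$ introduced below, and may change from line to line.

The noise can be written as $H_tZ_1+Z_2$, with $Z_1\sim\mathcal{CN}(0,I)$ independent of $Z_2\sim\mathcal{CN}(0,I-H_tH_t^*)$. Decision regions are convex. Conditioning on $x$ and $Z_2$ therefore gives
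$$1-\mathrm{PER}_t(\mu)=\mathbf E_K\,\mathbf P(U\in K),\qquad U\sim p_\mu^{\otimes N_t},\tag{1}$$
where $K$ is a random closed convex set whose law does not depend on $\mu$.

## III. Jamming against an unknown code

### A. Set of actions for the jammer

Fix $b\ge3$. Write $\mathrm{JNR}(\mu)=\mathbf E_\mu|S|^2$ for the jammer-to-noise ratio, and define
$$\mathcal S_b=\{\mu:\ \mathbf E_\mu S=0,\ \ \mathrm{JNR}(\mu)\ge1,\ \ \mathbf E_\mu e^{|S|^2/b}\le2\}.$$
The last condition limits the dynamic range of the signal. Each pulsed AWGN, BPSK or QPSK signal of [1] with JNR at least 0 dB lies in $\mathcal S_b$ for large enough $b$.

The jammer competes with the best law in $\mathcal S_b$. It may itself use any law in $\mathcal S_{2b}$, and it is charged for all the power it spends. This convention applies to both the upper and the lower bounds.

### B. Bandit formulation

With one packet per step, the PER objective of [1] is a constant multiple of the NACK indicator divided by the JNR. We therefore define the reward and the regret by
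$$r_t(\mu)=\frac{\mathrm{PER}_t(\mu)}{\mathrm{JNR}(\mu)}\in[0,1],\qquad R_n=\sup_{\mu\in\mathcal S_b}\mathbf E\sum_{t=1}^n\big(r_t(\mu)-r_t(\mu_t)\big).$$
Both terms refer to the same sequence of victim choices. The *learning time* $n^*(N,\delta)$ is the least $n$ for which some algorithm guarantees $R_n\le\delta n$ against every victim.

**Theorem 1.** *For all $N\in\{1,2,\dots,\infty\}$ and $0<\delta\le c$,*
$$\log n^*(N,\delta)=\Theta\big(\log^3\min\{N,1/\delta\}+\log(1/\delta)\big),$$
*with constants depending only on $b$. This holds both for static victims and for adversarial victims.*

*Proof:* See Appendix E, which combines Theorems 3, 4 and 6.

The first step is a substitute for Hölder continuity. Call $\mu,\nu\in\mathcal S_b$ *$\epsilon$-close* if $|p_\mu-p_\nu|\le\epsilon\varphi_{b+2}$ everywhere. Such laws satisfy
$$|\mathrm{JNR}(\mu)-\mathrm{JNR}(\nu)|\le C\epsilon,\qquad|\mathrm{PER}_t(\mu)-\mathrm{PER}_t(\nu)|\le N\epsilon.\tag{2}$$
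The second bound is useless for long codes. However, a slight strengthening of $\nu$ removes the dependence on $N$ in the direction that matters.

Given $\delta$, set $\epsilon=\delta^8$ and $\lambda=(1+\delta^{3/2})(1+\epsilon)$. Draw $S'$ from $\nu$ with probability $1/(1+\epsilon)$, and from $\mathcal{CN}(0,b+1)$ otherwise. Let $\nu^\delta$ be the law of
$$\lambda S'+\sqrt{\lambda^2-1}\,Z',\tag{3}$$
where $Z'\sim\mathcal{CN}(0,1)$ is independent of $S'$.

**Theorem 2.** *Let $\delta\le c$, and let $\mu,\nu\in\mathcal S_b$ be $\delta^8$-close. Then $\nu^\delta\in\mathcal S_{2b}$ and $|\mathrm{JNR}(\nu^\delta)-\mathrm{JNR}(\mu)|\le C\delta$. Moreover, for every block length, code and channel,*
$$\mathrm{PER}(\nu^\delta)\ge\mathrm{PER}(\mu)-C\delta.$$

*Proof:* See Appendix B.

### C. Proposed algorithm

**Lemma 1.** *For $\epsilon\le1/2$, the set $\mathcal S_b$ can be partitioned into at most $\exp(C\log^3(1/\epsilon))$ cells such that any two laws in a cell are $\epsilon$-close.*

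*Proof:* See Appendix A.

**Algorithm 1** (parameter $\delta$)

1. Form the partition of Lemma 1 with $\epsilon=\delta^8$.
2. Choose one law $\nu$ from each cell, and make $\nu^\delta$ an arm.
3. Run Exp3 [15] on these arms, with reward $\mathbf 1\{\mathrm{NACK}\}/\mathrm{JNR}$.

The algorithm uses no information about the victim, not even a bound on its block length.

### D. Upper bound on the regret

**Theorem 3.** *For a suitable $\delta=\delta(n)$, Algorithm 1 satisfies*
$$R_n\le Cn\exp(-c\log^{1/3}n)$$
*against every adversarial victim, whatever its block lengths.*

*Proof:* Let $L\le\exp(C_1\log^3(1/\delta))$ be the number of arms. With rewards in $[0,1]$ and an adaptive adversary, Exp3 has expected regret at most $\sqrt{2nL\log L}$ relative to each fixed arm [16, Thm. 3.1]. By Theorem 2, each $\mu\in\mathcal S_b$ has an arm with $r_t(\nu^\delta)\ge r_t(\mu)-C\delta$ at all times. Hence
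$$R_n\le\sqrt{2nL\log L}+C\delta n.$$
For large $n$, choose $\delta$ so that $C_1\log^3(1/\delta)=\frac12\log n$. Small $n$ are covered by the constant. ∎

### E. Improving convergence for a known block length

**Theorem 4.** *If $N$ is finite and known, there is an algorithm with*
$$R_n\le\sqrt n\,\exp\big(C\log^3(2N)+C\log^{2/3}n\big)$$
*against every adversarial victim.*

*Proof:* See Appendix C.

**Remark 1.** This algorithm uses only laws in $\mathcal S_b$, and its analysis does not need convex decision regions. It therefore covers any receiver, including the one simulated in [1], which drops a packet when 10% of its symbols are wrong.

### F. Signals with memory

Suppose that the victim uses fresh random interleaving and sign scrambling over a flat channel. A jamming vector $s$ then acts as $\Pi s$, where $\Pi$ is a uniformly random signed permutation unknown to the jammer. The reward of $s$ is its PER divided by $\|s\|^2/N$. In this case, memory gives a peak-limited jammer almost no advantage.

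**Theorem 5.** *Let $N\ge C$, and let $s\in\mathbb C^N$ satisfy $\max_i|s_i|^2\le b/2$ and $\|s\|^2\ge N$. There is a law in $\mathcal S_b$ whose reward is at least that of $s$ minus $CN^{-1/50}$, simultaneously for all such victims of block length $N$.*

*Proof:* See Appendix B.

## IV. Limits of learning against a static victim

**Theorem 6.** *For each integer $k\ge C$, there is a finite family of codes of length at most $e^{1600k}$ with the following property. For every algorithm and every $n\le e^{k^3/4}$, some code in the family, used at all times with $H_t=I$, forces*
$$R_n\ge n\,e^{-232k}.$$

*Proof:* See Appendix D.

Each code has two blocks. The first is a Gaussian code that fails whenever the JNR is slightly above one. The second is built around a secret signal $\nu_j$ of power one. Its symbols follow the stationary law of the recursion
$$X\leftarrow(X+S+Z)/2+G,\qquad S\sim\nu_j,\quad Z,G\sim\mathcal{CN}(0,1).$$
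The vectors that compete with the transmitted word resemble $Y/2+G$. They have the statistics of codewords only when the jamming signal is close to $\nu_j$.

At low power, the jammer therefore learns almost nothing about $j$ unless it guesses $\nu_j$. At higher power, the first block produces a NACK regardless of $j$.

**Corollary 1.** *Over codes of all lengths, the minimax regret is $n\exp(-\Theta(\log^{1/3}n))$, for both static and adversarial victims. No algorithm has regret $O(N^an^{1-\gamma})$ for any fixed $a,\gamma>0$.*

*Proof:* Use Theorem 3, and Theorem 6 with $k=\lceil(4\log n)^{1/3}\rceil$. The codes in Theorem 6 then have length $n^{o(1)}$. ∎

## V. Conclusion

From acknowledgments alone, a jammer can approach the best signal in $\mathcal S_b$ against any sequence of codes. Longer codes cannot postpone this indefinitely. For long codes, the worst-case learning time is quasi-polynomial in $1/\delta$, and a single fixed code already forces this growth.

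These are minimax statements, and their constants are large. The constant in the exponent remains open, as does the learning time when no tail bound is imposed.

## Appendix A: Proof of Lemma 1

Put $v=1+b/2$ and $\tau^2=1-1/v$. Let $\Psi_\alpha$, $\alpha\in\mathbb Z_{\ge0}^2$, be the product Hermite polynomials that are orthonormal for $\varphi_v$. Write $|\alpha|=\alpha_1+\alpha_2$. By [17], $|\Psi_\alpha(u)|\le e^{|u|^2/(2v)}$. Mehler's formula states that
$$\varphi_1(u-s)=\varphi_v(u)\sum_\alpha\tau^{|\alpha|}\Psi_\alpha(s/\tau)\Psi_\alpha(u).$$
Put $e_\alpha=\varphi_v\Psi_\alpha$ and $m_\alpha(\mu)=\mathbf E_\mu\Psi_\alpha(S/\tau)$. Since $2v\tau^2=b$, integrating against $\mu\in\mathcal S_b$ gives
$$p_\mu=\sum_\alpha\tau^{|\alpha|}m_\alpha(\mu)e_\alpha,\qquad m_0=1,\quad|m_\alpha|\le2,\quad|e_\alpha|\le2\varphi_{b+2}.\tag{4}$$

Choose $k\le C\log(1/\epsilon)$ with $\sum_{|\alpha|>k}4\tau^{|\alpha|/2}\le\epsilon/4$. Quantize each $m_\alpha$ with $|\alpha|\le k$ into intervals of length $\epsilon/(4(k+1)^2)$. This gives at most $\exp(C\log^3(1/\epsilon))$ cells. Within each cell,
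$$\sum_\alpha2\tau^{|\alpha|/2}|m_\alpha(\mu)-m_\alpha(\nu)|\le\epsilon.\tag{5}$$
By (4), $\mu$ and $\nu$ are then $\epsilon$-close. ∎

## Appendix B: Proofs of Theorems 2 and 5

Throughout this appendix, $\eta=\delta^{3/2}$ and $\epsilon=\delta^8$.

### A. A lemma on convex sets

**Lemma 2.** *Let $X=S+Z$, where $S$ has i.i.d. entries with a law in $\mathcal S_{2b}$ and $Z\sim\mathcal{CN}(0,I)$ is independent of $S$. Let $K\subset\mathbb C^N$ be closed and convex, with $\mathbf P(X\in K)\ge3\delta$. There is a measurable map $v:\mathbb C^N\to\mathbb C^N$ with $\|v\|\le1/\delta$ and the following properties.*

*(i) For any random pair $(U,V)$ such that $(1+\eta)V$ has the law of $X$,*
$$\mathbf P(X\in K)\le\mathbf P(U\in K)+C\delta+\mathbf P\big(|\langle v(U),V-U\rangle|>\eta/2\big).$$

*(ii) If $U\sim p_\mu^{\otimes N}$ with $\mu\in\mathcal S_b$, then $\mathbf E\big(\sum_i|v_i(U)|^2|U_i|^2\big)^{1/2}\le C\delta^{-3/2}$.*

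*Proof:* Let $z=\mathbf E[X\mid X\in K]$, and let $e$ be a unit vector. Since $\mathbf E\langle e,X\rangle^2\le C$, Cauchy–Schwarz gives $\langle e,z\rangle\le C\delta^{-1/2}$. Thus $\|z\|\le C\delta^{-1/2}$.

Because of $Z$, the density of $\langle e,X\rangle$ is at most one. Given $X\in K$, it is at most $1/(3\delta)$. Hence $\sup_{x\in K}\langle e,x-z\rangle\ge3\delta/2$ for every $e$, so $K$ contains the ball of radius $\delta$ about $z$.

Define
$$A=\{v:\langle v,x-z\rangle\le1\text{ for all }x\in K\},\qquad f(x)=\max_{v\in A}\langle v,x\rangle.$$
The set $A$ is compact, contains $0$, and lies in the ball of radius $1/\delta$. So $f$ is nonnegative, sublinear and $(1/\delta)$-Lipschitz. Also, $x\in K$ exactly when $f(x-z)\le1$. Let $v(u)\in A$ be a measurable maximizer of $\langle v,u-z\rangle$.

*Part (i).* Suppose $U\notin K$ and $|\langle v(U),V-U\rangle|\le\eta/2$. Then
$$f\big((1+\eta)(V-z)\big)>(1+\eta)(1-\eta/2)\ge1,$$
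so $(1+\eta)V-\eta z\notin K$. Owing to the Gaussian component, the total variation distance between $X$ and $X-\eta z$ is at most $\eta\|z\|\le C\delta$. This proves (i).

*Part (ii).* We first bound $\mathbf Ef(Z)$. The function $g(s)=\mathbf Ef(s+Z)$ is convex, so $g(S)\ge g(0)+\langle a,S\rangle$ for some $a$ with $\|a\|\le1/\delta$. By Chebyshev's inequality,
$$g(S)\ge g(0)-C\delta^{-3/2}$$
except with probability $\delta$. The Gaussian Poincaré inequality gives $\operatorname{Var}f(s+Z)\le\delta^{-2}$. Hence
$$f(X)\ge g(S)-\delta^{-3/2}$$
except with probability $\delta$. Finally, with probability at least $3\delta$ we have $X\in K$, and then $f(X)\le1+f(z)\le C\delta^{-3/2}$. These three events intersect, so
$$\mathbf Ef(Z)=g(0)\le C\delta^{-3/2}.\tag{6}$$

Let $Q(x)=\max_{v\in A}(\sum_i|v_i|^2|x_i|^2)^{1/2}$. Condition on the moduli $|Z_i|$ and fix a $v$ attaining $Q(Z)$. The phases are independent and uniform. Thus $\langle v,Z\rangle$ is symmetric, with variance $Q(Z)^2/2$ and fourth moment at most three times the squared variance. By Hölder's inequality, its positive part has mean at least $Q(Z)/5$. Therefore $\mathbf EQ(Z)\le5\,\mathbf Ef(Z)$.

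The tail bound on $\mu$ gives $\mathbf P(|U_i|^2>C(1+x))\le e^{-x}=\mathbf P(|Z_i|^2>x)$ for $x\ge0$. We may thus couple $U$ and $Z$ so that $|U_i|^2\le C(1+|Z_i|^2)$ for all $i$. Then $\mathbf EQ(U)\le C(1/\delta+\mathbf EQ(Z))$, and (6) proves (ii). ∎

### B. Proof of Theorem 2

The bound on the JNR difference and the inequality $\mathrm{JNR}(\nu^\delta)\ge1$ follow from (2) and (3). Integrating out $Z'$ in (3) gives, uniformly as $\delta\to0$,
$$\mathbf E_{\nu^\delta}e^{|S|^2/(2b)}\le(1+o(1))\,\mathbf Ee^{2|S'|^2/(3b)}\le(1+o(1))(2^{2/3}+9\epsilon)\le2.$$
So $\nu^\delta\in\mathcal S_{2b}$.

The function $w=\varphi_{b+2}+(p_\nu-p_\mu)/\epsilon$ is a zero-mean probability density bounded by $2\varphi_{b+2}$. Draw $U\sim p_\mu^{\otimes N}$ and $W\sim w^{\otimes N}$ independently. Independently for each $i$, set
$$V_i=\begin{cases}(1+\epsilon)U_i&\text{with probability }1/(1+\epsilon),\\(1+\epsilon)W_i&\text{otherwise.}\end{cases}$$
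Then $V_i/(1+\epsilon)$ has density $(p_\nu+\epsilon\varphi_{b+2})/(1+\epsilon)$. By (3), the vector $X=(1+\eta)V$ has density $p_{\nu^\delta}^{\otimes N}$. Given $U$, the differences $V_i-U_i$ are independent and centered, with variances
$$\epsilon|U_i|^2+\epsilon(1+\epsilon)\mathbf E|W_i|^2\le C\epsilon(1+|U_i|^2).$$

By (1), it suffices to show that $\mathbf P(X\in K)\le\mathbf P(U\in K)+C\delta$ for each closed convex $K$. This is immediate if $\mathbf P(X\in K)<3\delta$. Otherwise, Lemma 2(ii) gives
$$\mathbf E|\langle v(U),V-U\rangle|\le C\sqrt\epsilon\,\delta^{-3/2}=C\eta\delta.$$
Markov's inequality and Lemma 2(i) finish the proof. ∎

### C. Proof of Theorem 5

Let $\delta=N^{-1/50}$ and $U=\Pi s+Z$. Round the real and imaginary parts of each $(\Pi s)_i$ to adjacent multiples of $\epsilon$, independently and without bias. Call the result $T_i$. Keep each $T_i$ independently with probability $1-\epsilon$, and let $B_i$ indicate that it is kept.

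Let $\nu_0$ be the mixture that gives weight $1-\epsilon/2$ to the law of $T_1$, and weight $\epsilon/2$ to the uniform law on the grid points of modulus at most $\sqrt{b/2}+2\epsilon$. Draw an independent sample from $\nu_0^{\otimes N}$.

For each pair $\{\pm a\}$ of these grid points, the expected count in the sample exceeds the expected count among the kept $T_i$ by at least $c\epsilon^3N$. By Hoeffding's inequality, all the sample counts are at least the kept counts, except with probability $C\epsilon^{-2}e^{-c\epsilon^6N}\le\delta$.

On this good event, form $S'$ from the kept $T_i$ by filling the other positions with the surplus sample symbols, in random order and with fresh signs. Otherwise, let $S'$ be the sample itself. In both cases $S'$ has the same counts as the sample, and its law is invariant under signed permutations. Hence $S'\sim\nu_0^{\otimes N}$.

Put $V=S'/(1-\epsilon)+Z$. Then $(1+\eta)V\sim p_\mu^{\otimes N}$, where $\mu$ is the law of
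$$\frac{1+\eta}{1-\epsilon}S'_1+\sqrt{(1+\eta)^2-1}\,Z'.$$
This symmetric law has power between $\|s\|^2/N$ and $\|s\|^2/N+C\delta$. It lies in $\mathcal S_b$ for small $\delta$, since $e^{1/2}<2$. On the good event,
$$V_i-U_i=\Big(\frac{B_iT_i}{1-\epsilon}-(\Pi s)_i\Big)+\frac{(1-B_i)S'_i}{1-\epsilon}.$$
Given $(\Pi,Z)$, the first terms are independent and centered, with variance at most $C\epsilon$. The second terms are bounded, carry independent signs, and are each nonzero with probability at most $\epsilon$. So $\langle v(U),V-U\rangle$, restricted to the good event, has second moment at most $C\epsilon/\delta^2$. Lemma 2(i) now applies as in the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 4

Assume $n\ge4$. For any receiver, $\mathrm{PER}_t(\mu)=\int G_t\,p_\mu^{\otimes N}$ for some function $0\le G_t\le1$.

*Linear approximation.* Take the partition of Appendix A with $\epsilon=1/(2N)$, and fix a law $\mu_0$ in each cell. For $\mu$ in that cell, put $d_\alpha=m_\alpha(\mu)-m_\alpha(\mu_0)$. Then
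$$p_\mu^{\otimes N}=\Big(p_{\mu_0}+\sum_{\alpha\ne0}\tau^{|\alpha|}d_\alpha e_\alpha\Big)^{\otimes N}.$$
Expand the product. Define the weight of a monomial in the $d_\alpha$ as the sum of $|\alpha|$ over its factors. By (4) and (5), the terms of weight above $W$ have total $L^1$ norm at most $\tau^{W/2}(1+1/(2N))^N$. This is at most $1/n$ for $W=C\log n$.

There are at most $2\ell$ indices with $|\alpha|=\ell\ge1$. For any $x>0$, the number of monomials of weight at most $W$ is therefore at most
$$e^{xW}\prod_{\ell\ge1}(1-e^{-x\ell})^{-2\ell}\le e^{xW+3/x^2}.$$
Here we expanded the logarithm and used $\sum_\ell\ell e^{-y\ell}\le y^{-2}$. Take $x=W^{-1/3}$.

For each cell and each retained monomial, define a feature equal to the monomial divided by $\mathrm{JNR}(\mu)$ on that cell, and to zero elsewhere. This gives a known map $\Phi:\mathcal S_b\to\mathbb R^D$ and unknown vectors $\theta_t$ with
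$$|r_t(\mu)-\langle\theta_t,\Phi(\mu)\rangle|\le1/n,\qquad\log D\le C\log^3(2N)+C\log^{2/3}n.\tag{7}$$

*Exponential weights.* Let $\mathcal A$ contain one law from each cell of the finer partition with $\epsilon=1/(2Nn)$. Then $\log|\mathcal A|\le C\log^3(2Nn)$. By (2), competing only with $\mathcal A$ costs at most $C$ in regret. We may assume that $\Phi(\mathcal A)$ spans $\mathbb R^D$.

For a distribution $P$ on $\mathcal A$, write $\Sigma_P=\mathbf E_P\Phi\Phi^\top$. The Kiefer–Wolfowitz theorem [18, Ch. 21] gives a distribution $\pi$ with $\Phi^\top\Sigma_\pi^{-1}\Phi\le D$ on $\mathcal A$. As in [18, Ch. 27], put $\gamma=n^{-1/2}$ and draw $\mu_t$ from $P_t=(1-\gamma)w_t+\gamma\pi$, where
$$w_t(\mu)\propto\exp\Big(\frac\gamma D\sum_{s<t}\hat r_s(\mu)\Big),\qquad\hat r_t(\mu)=\frac{\mathbf 1\{\mathrm{NACK}_t\}}{\mathrm{JNR}(\mu_t)}\,\Phi(\mu)^\top\Sigma_{P_t}^{-1}\Phi(\mu_t).$$
Since $|\hat r_t|\le D/\gamma$, the usual exponential-weights inequality holds for each $\mu\in\mathcal A$:
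$$\sum_t\big(\hat r_t(\mu)-\langle w_t,\hat r_t\rangle\big)\le\frac D\gamma\log|\mathcal A|+\frac\gamma D\sum_t\langle w_t,\hat r_t^2\rangle.$$
Because $w_t\le2P_t$, we have $\mathbf E\langle w_t,\hat r_t^2\rangle\le2D$. By (7), the conditional bias of $\hat r_t(\mu)$ is at most $2D/\sqrt n$. Sampling from $\pi$ costs at most $\gamma n$. Altogether,
$$R_n\le CD\sqrt n\,(1+\log|\mathcal A|),$$
which proves the theorem. ∎

## Appendix D: Proof of Theorem 6

Let $k$ be large, and set
$$\Delta=e^{-77k},\qquad\epsilon=\Delta^3,\qquad\kappa=\Delta^4,\qquad m=\lceil\kappa^{-5}\rceil,\qquad\zeta=e^{-k^3}.$$
We write $\hat\mu(\xi)=\int e^{i\langle\xi,s\rangle}\mu(ds)$ and $\|F\|_*=\sup_{|\xi|^2\le32k}|F(\xi)|$.

We use Bernstein's inequality in the following form. The average of $m$ i.i.d. variables with sub-exponential norm at most $C$ deviates from its mean by $u\le1$ with probability at most $2e^{-cmu^2}$.

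### A. A large family of signals

Let $h_\ell$ be the orthonormal Hermite functions on $\mathbb R$. Mehler's formula gives $\sum_\ell3^{-\ell}h_\ell(x)^2\le e^{-x^2/2}$, so $|h_\ell(x)|\le3^{\ell/2}e^{-x^2/4}$. For real coefficients $a$ indexed by $\{0,\dots,k-1\}^2$, put
$$q_a(s)=\sum_\alpha a_\alpha h_{\alpha_1}(2s_1)h_{\alpha_2}(2s_2).$$
Then $|q_a(s)|\le3^k\|a\|e^{-|s|^2}$. Also $\hat q_a(\xi)=\frac\pi2F(\xi/2)$, where
$$F(\omega)=\sum_\alpha i^{|\alpha|}a_\alpha h_{\alpha_1}(\omega_1)h_{\alpha_2}(\omega_2).$$
The summands are eigenfunctions of $-\nabla^2+|\omega|^2$ with eigenvalues below $4k$. Thus $\int|\omega|^2|F|^2\le4k\|a\|^2$. At least half of $\int|F|^2=\|a\|^2$ therefore comes from the disc $|\omega|^2\le8k$, and so
$$\|\hat q_a\|_*\ge\|a\|/(5\sqrt k).\tag{8}$$

Restrict $a$ to the subspace on which $q_a$ is orthogonal to $1,s_1,s_2$ and $|s|^2$. Its dimension is at least $k^2-4$. By comparing volumes, its ball of radius $e^{-18k}$ contains $L\ge e^{k^3/2}$ points $a_1,\dots,a_L$ at mutual distances at least $e^{-19k}$.

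Let $\nu_j$ have density $\varphi_1+q_{a_j}$. Since
$$|q_{a_j}|\le e^{-16.5k}\varphi_1,\tag{9}$$
each $\nu_j$ lies in $\mathcal S_3\subset\mathcal S_b$ and has JNR exactly one. By (8), the neighborhoods
$$\mathcal N_j=\{\mu:\|\hat\mu-\hat\nu_j\|_*<e^{-20k}\}$$
are disjoint.

### B. A random code for a prescribed interference

In this subsection, $U$ and $U^*$ are zero-mean complex random variables with sub-Gaussian norms at most $C$. Suppose $\sigma^2=\mathbf E|U^*|^2\in[2,3]$, and put $\beta^2=\sigma^2/2$. Let $P$ be the law of
$$X=\sum_{\ell\ge0}2^{-\ell}(U^*_\ell/2+\beta G_\ell),$$
where the $U^*_\ell$ are copies of $U^*$, the $G_\ell$ are $\mathcal{CN}(0,1)$, and all are independent. Let $P_U$ be the law of $(X+U)/2+\beta G$, with independent summands and $G\sim\mathcal{CN}(0,1)$. Then $P_{U^*}=P$ and $\mathbf E|X|^2=\sigma^2$.

The density $p$ of $P$ is at most one, and $\mathbf E\,p(X)^{-1/2}=\int\sqrt p\le C$ by Cauchy–Schwarz. So $\log p(X)$ is sub-exponential, as is $|X|^2$. Put
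$$\mathsf h=-\mathbf E\log p(X),\qquad R_0=\mathsf h-\log(\pi e\beta^2)\ge0.$$

Fix a set $\Omega$ of at most $1/\kappa$ frequencies. Let $\mathcal T\subset\mathbb C^m$ consist of the words for which the empirical averages of $|x|^2$, $\log p(x)$ and $e^{i\langle\omega,x\rangle}$, $\omega\in\Omega$, are all within $\kappa$ of their means under $P$. Bernstein's inequality gives $P^m(\mathcal T^c)\le e^{-cm\kappa^2}\le1/2$.

Draw $\lceil e^{m(R_0+4\kappa)}\rceil+1$ codewords independently from $P^m(\cdot\mid\mathcal T)$. Let $\bar e(U)$ be the error probability under additive interference with i.i.d. entries distributed as $U$, averaged over the codebook.

**Lemma 3.** *(a) With $\theta=\mathbf E|U|^2-\sigma^2$,*
$$\bar e(U)\le e^{-c/\kappa}+8\,e^{m(\theta/(2\sigma^2)+7\kappa)}\,P_U^m(\mathcal T).$$

*(b) We have $\bar e(U^*)\ge1-e^{-c/\kappa}$. If $U^*$ is $\mathcal{CN}(0,\sigma^2)$ and $\Omega$ is empty, the same bound holds for every $U$ with $\mathbf E|U|^2\ge\sigma^2$.*

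*Proof:* A codeword has density at most $2p^{\otimes m}$. When bounding the probability of any event from above, we may therefore draw the transmitted word $x$ from $P^m$ at the cost of a factor two.

Let $u$ be the interference and $y=x+u$. Let $B$ be the ball of radius $\|u\|$ about $y$. Apart from ties, which have probability zero, an error occurs exactly when another codeword lies in $B$. Let $Q_y=\mathcal{CN}(y/2,\beta^2I)$, with density $q_y$. Averaging $Q_y$ over $y$ gives $P_U^m$.

*Part (a).* Except with probability $e^{-c/\kappa}$,
$$\|u\|^2\le m(\sigma^2+\theta+\kappa),\qquad\|y\|^2\ge m(2\sigma^2+\theta-\kappa).$$
In that case, every $\bar x\in B\cap\mathcal T$ satisfies
$$\|\bar x-y/2\|^2=\tfrac12\|\bar x-y\|^2+\tfrac12\|\bar x\|^2-\tfrac14\|y\|^2\le m\big(\beta^2+\tfrac14\theta+\tfrac54\kappa\big).$$
It also satisfies $p^{\otimes m}(\bar x)\le e^{-m(\mathsf h-\kappa)}$. Since $\beta\ge1$,
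$$p^{\otimes m}(\bar x)\le q_y(\bar x)\,e^{m(-R_0+\theta/(2\sigma^2)+3\kappa)}.$$
Integrate over $B\cap\mathcal T$, take a union bound over the other codewords, and average over $y$. This gives (a).

*Part (b).* Decision regions are convex and contain their codewords, so scaling $U$ down cannot increase the error probability. We may thus assume $\mathbf E|U|^2=\sigma^2$.

In both cases of (b), $P_U^m(\mathcal T^c)\le e^{-cm\kappa^2}$. In the first case this is because $P_U=P$. In the second, $P$ is Gaussian, so $\mathcal T$ constrains only the power, and $P_U$ has power $\sigma^2$.

Put $\mathcal T_y=\{\bar x\in\mathcal T:\|\bar x-y/2\|^2\ge m(\beta^2-\kappa)\}$. By the inequalities of Markov and Bernstein, except with probability $e^{-c/\kappa}$,
$$Q_y(\mathcal T_y^c)\le e^{-cm\kappa^2},\qquad\|u\|^2\ge m(\sigma^2-\kappa^2),\qquad\|y\|^2\le m(2\sigma^2+\kappa^2).$$
Fix such $x$ and $u$, and let $Q'=\mathcal{CN}((\frac12+\kappa^2)y,\beta^2I)$. Under $Q'$, the variable $\|\bar x-y\|^2$ has variance at most $Cm$ and mean
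$$(\tfrac12-\kappa^2)^2\|y\|^2+m\beta^2\le m(\sigma^2-3\kappa^2).$$
Chebyshev's inequality gives $Q'(B)\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le Q_y(B)\,\mathbf E_{Q_y}\Big(\frac{dQ'}{dQ_y}\Big)^2=Q_y(B)\,e^{2\kappa^4\|y\|^2/\beta^2}.$$
Hence
$$Q_y(B\cap\mathcal T_y)\ge\tfrac14e^{-Cm\kappa^4}-e^{-cm\kappa^2}\ge e^{-m\kappa}.$$
On $\mathcal T_y$ we have $p^{\otimes m}\ge e^{-m(R_0+2\kappa)}q_y$. Each other codeword therefore lies in $B$ with probability at least $e^{-m(R_0+3\kappa)}$. The probability that none does is at most $\exp(-e^{m\kappa})$. ∎

### C. The component codes

We construct codes $\mathcal B_0,\dots,\mathcal B_L$ of length $m$. Their error rates $e_0,\dots,e_L$ will satisfy, for all $\mu\in\mathcal S_{2b}$ and $j\ge1$,
$$\begin{aligned}
e_0(\mu)&\le\zeta&&\text{if }\mathrm{JNR}(\mu)\le1+\epsilon,\\
e_0(\mu)&\ge1-\zeta&&\text{if }\mathrm{JNR}(\mu)\ge1+2\epsilon,\\
e_j(\nu_j)&\ge1-\zeta,\\
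e_j(\mu)&\le\zeta&&\text{if }\mathrm{JNR}(\mu)\le1+2\epsilon\text{ and }\mu\notin\mathcal N_j.
\end{aligned}\tag{10}$$
We first prove these bounds on average over the codebook, with $e^{-c/\kappa}$ in place of $\zeta$.

For $\mathcal B_0$, take $U^*\sim\mathcal{CN}(0,2+2\epsilon)$ and $\Omega=\emptyset$. The first line follows from Lemma 3(a), since $\theta\le-\epsilon$ and $\kappa=\Delta\epsilon$. The second follows from Lemma 3(b).

For $\mathcal B_j$, take $U^*\sim p_{\nu_j}$, so that $\sigma^2=2$ and $\beta=1$. Let $\Omega$ consist of the points of $e^{-80k}\mathbb Z^2$ with $|\omega|^2\le129k$. There are fewer than $1/\kappa$ of them. The third line follows from Lemma 3(b).

For the fourth line, let $U\sim p_\mu$. Since $P=P_{U^*}$,
$$\hat P_U(2\xi)-\hat P(2\xi)=\hat P(\xi)\,e^{-5|\xi|^2/4}\big(\hat\mu(\xi)-\hat\nu_j(\xi)\big).\tag{11}$$
By (9) and $\int q_{a_j}=0$, we have $|\hat q_{a_j}(\xi)|\le|\xi|e^{-16.5k}$. The function $\hat P$ is a product of characteristic functions, and it would equal $e^{-|\xi|^2/2}$ if $q_{a_j}$ were zero. Comparing the two products factor by factor gives
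$$|\hat P(\xi)-e^{-|\xi|^2/2}|\le|\xi|e^{-16.5k}.$$
So $|\hat P(\xi)|\ge\frac12e^{-16k}$ for $|\xi|^2\le32k$.

If $\mu\notin\mathcal N_j$, then (11) has modulus at least $\frac12e^{-76k}$ somewhere in this disc. Both $\hat P_U$ and $\hat P$ are $C$-Lipschitz, so they differ by at least $\Delta$ at some point of $\Omega$. Hoeffding's inequality gives $P_U^m(\mathcal T)\le e^{-m\Delta^2/8}$. Since $\theta\le2\Delta^3$ and $\kappa=\Delta^4$, Lemma 3(a) proves the fourth line.

It remains to fix the codebooks. Apply Lemma 1 to $\mathcal S_{2b}$ with accuracy $\zeta/(2m)$, which gives at most $e^{Ck^9}$ cells. For each line of (10), choose from each cell one law to which that line applies, if there is one.

By Markov's inequality, a random codebook violates the bound $\zeta/2$ at some chosen law with probability at most $e^{Ck^9}e^{-c/\kappa}<1$. So for each $j=0,\dots,L$, some codebook meets it at every chosen law. By (2), that codebook satisfies (10).

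### D. The regret

Victim $j$ uses the product code $\mathcal B_0\times\mathcal B_j$, of length $2m\le e^{1600k}$. Minimum-distance decoding acts separately on the two blocks, so
$$\mathrm{PER}=e_0+(1-e_0)e_j.$$
By (10), the signal $\nu_j$ earns at least $1-\zeta$. Every $\mu\in\mathcal S_{2b}\setminus\mathcal N_j$ satisfies
$$|\mathrm{PER}(\mu)-e_0(\mu)|\le\zeta,\qquad r(\mu)\le\max\Big\{2\zeta,\frac1{1+\epsilon}\Big\}=\frac1{1+\epsilon}.\tag{12}$$

Run the given algorithm for $n\le e^{k^3/4}$ steps against $\mathcal B_0$ alone. It visits at most $n$ of the disjoint sets $\mathcal N_j$. So some $\mathcal N_j$ is visited with probability at most $n/L$.

Couple this run with a run against victim $j$. By (12), while the two runs agree and avoid $\mathcal N_j$, their feedback differs with probability at most $\zeta$ per step. The run against victim $j$ therefore visits $\mathcal N_j$ with probability at most $n/L+n\zeta\le2e^{-k^3/4}$. Rewards are at most one, so
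$$\frac{R_n}n\ge1-\zeta-\frac1{1+\epsilon}-2e^{-k^3/4}\ge\frac\epsilon2\ge e^{-232k}.\qquad∎$$

## Appendix E: Proof of Theorem 1

*Upper bound.* Theorem 3 gives $\log n^*\le C\log^3(1/\delta)$. Theorem 4 gives $R_n\le Cn^{3/4}e^{C\log^3(2N)}$, and hence
$$\log n^*\le C\log^3(2N)+C\log(1/\delta).$$
Use the first bound if $N\ge1/\delta$ and the second otherwise. Both hold for adversarial victims.

*Lower bound.* Let $k=\lfloor\frac1{1600}\log\min\{N,1/\delta\}\rfloor$. If $k\ge C$, Theorem 6 gives $\log n^*\ge k^3/4$. Otherwise the cubic term in Theorem 1 is bounded by a constant. It thus remains to show that $n^*\ge c/\delta$.

Consider the two static codes $\{\pm1\}$ and $\{\pm i\}$ of length one, with $H_t=1$. Their error rates are $\mathbf E\psi((\operatorname{Re}S)^2)$ and $\mathbf E\psi((\operatorname{Im}S)^2)$, where
$$\psi(s^2)=\tfrac14\big(\operatorname{erfc}(1-s)+\operatorname{erfc}(1+s)\big),\qquad\psi'(s^2)=\frac{e^{-1-s^2}\sinh2s}{2\sqrt\pi\,s}.$$
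The derivative is positive. It is decreasing because $\coth x\le1/x+x/3$. So $\psi$ is positive, increasing and concave, and $\psi(x)/x$ is decreasing.

By Jensen's inequality, no signal earns more than $\psi(1)$ against either code. A matching BPSK signal of power one attains this value and lies in $\mathcal S_b$. The average reward of any signal against the two codes is at most $\psi(\mathrm{JNR}/2)/\mathrm{JNR}\le\psi(1/2)$.

Against one of the two codes, the first step therefore incurs regret at least $\psi(1)-\psi(1/2)>0$, and no later step incurs negative regret. Hence $R_n\ge c$ for all $n$, and $n^*\ge c/\delta$. ∎
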